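# Leading kernel principal components against arbitrary competitors, in finite and infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jones, Artemiou and Li (2020) computed the probability that one kernel principal component is more correlated with a response than another. They allowed an arbitrary conditional distribution and required a finite-dimensional kernel space. We show that the first $k$ components outpredict, with probability above one half, every other unsupervised $k$-dimensional reduction that favours no coordinate system. Our bound is sharp and has the earlier formula as a case of equality. The tendency persists for responses in a Hilbert space. In infinite dimensions, with a fixed positive spectrum, we prove that no random orientation makes the earlier formula hold for all pairs of components and all conditional distributions. We then construct orientations under which it holds for all of them simultaneously, with arbitrarily small relative error.

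**MSC 2020 subject classifications:** Primary 62H25; secondary 60B20, 60E15.

**Keywords and phrases:** Canonical correlation, dimension reduction, kernel principal components, Pitman closeness, unitary invariance.

## 1. Introduction

Kernel principal component analysis (KPCA; Schölkopf, Smola and Müller, 1998) summarises a predictor $X$ by the leading eigenfunctions $u_1,u_2,\ldots$ of a covariance operator $\Sigma$ on a function space $\mathcal H$. The summary is computed without the response $Y$, yet it is routinely used to predict $Y$. Cook (2007) recounts the long dispute over this practice in the linear case.

A probabilistic justification was conjectured by Li (2007), and a version of it was proved for linear regression by Artemiou and Li (2009). Ni (2011) expressed the relevant probability through the function

$$p(t)=\frac2\pi\arctan\sqrt t=\frac12+\frac1\pi\arctan\frac{t-1}{2\sqrt t}. \tag{1}$$

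Artemiou and Li (2013) treated more general models, and Jones and Artemiou (2020) treated Hilbertian predictors.

Jones, Artemiou and Li (2020, theorem 4) dispensed with the regression model. They took $\mathcal H$ finite-dimensional, $\Sigma$ random and unitarily invariant with eigenvalues $\lambda_1>\lambda_2>\cdots$, and the conditional distribution $\nu$ of $Y|X$ independent of $(X,\Sigma)$. For $i<j$ and a real function $g$ whose regression function lies in $\mathcal H$, they proved under a nondegeneracy condition that

$$P\{\mathrm{Corr}^2[g(Y),u_i(X)|\nu,\Sigma]\ge \mathrm{Corr}^2[g(Y),u_j(X)|\nu,\Sigma]\}=E\,p(\lambda_i/\lambda_j). \tag{2}$$

Jones and Artemiou (2021) weakened the conditional independence assumption. They also gave an infinite-dimensional version under a substitute for unitary invariance.

Two questions remain. First, (2) compares two single components, whereas an analyst keeps $k$ features and could obtain them by a different method. Do the leading components still tend to win? Second, can one random operator on an infinite-dimensional space exhibit the tendency for every pair of components and every $\nu$?

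Known optimality properties do not settle the first question. Hall and Yang (2010) proved a minimax property of the usual ordering. Boente, Salibián Barrera and Tyler (2014) proved that principal subspaces give stochastically optimal approximations of elliptical random elements. However, an ordering of two marginal distributions does not say which variable is more often the larger, which is the criterion of Pitman (1937) used in (2). Díaz-Pachón, Rao and Dazard (2014) used this criterion to compare a single component with a single original predictor.

We answer both questions.

- Theorem 1 extends (2) to an arbitrary competing subspace. Its bound is the best possible in terms of an eigenvalue ratio and the canonical correlations between the two sets of features.
- Theorem 2 allows $g(Y)$ to take values in a Hilbert space. It shows that the real-valued case (2) is the least favourable one for a pair of components.
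- Theorem 3 shows that, for a fixed infinite spectrum, (2) cannot hold for all $\nu$ and all $i<j$, even as a lower bound.
- Theorem 4 gives, for every $\varepsilon\in(0,1)$, a random orientation that retains at least $1-\varepsilon$ of the advantage $p(\lambda_i/\lambda_j)-1/2$, for all $\nu$ and all $i<j$ at once. Theorem 5 treats general competitors under these orientations.

Some ingredients have precedents. For Gaussian covariances with only two distinct eigenvalues, error probabilities have been expressed and bounded through principal angles in signal detection (Hochwald and Marzetta, 2000; see also Huang, Qiu and Calderbank, 2016). The product in (6) below is familiar from that work. In section 4, the product of overlapping rotations is modelled on the factorisation of unitary Hessenberg matrices (see Killip and Nenciu, 2004), and the randomly shifted grid is a standard device (see Arora, 1998).

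Section 2 formulates the comparison. Sections 3 and 4 treat finite-dimensional and infinite-dimensional kernels, and section 5 records the limits of the results.

## 2. Technical formulation of the comparison

The variables $X$ and $Y$ take values in arbitrary measurable spaces. Let $\mathcal H$ be a real separable Hilbert space of functions of $X$, where functions differing by a constant are identified. We write $P_V$ for the orthogonal projection onto $V$, $\succeq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function.

**Definition 1.** *A design is a triple $D=(\Sigma,L,V)$ with the following properties.*

1. *$\Sigma$ is a compact, self-adjoint, nonnegative operator on $\mathcal H$.*
2. *$L\neq V$ are subspaces of the same finite dimension, both orthogonal to $\ker\Sigma$, and $L$ is spanned by eigenvectors of $\Sigma$.*
3. *$a>b$, where $a$ is the smallest eigenvalue of $\Sigma$ on $L$, and $b$ is the largest eigenvalue whose eigenspace is not orthogonal to $(I-P_L)V$.*

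Functions in $\ker\Sigma$ have zero variance, so excluding them is harmless. There are two main examples. If $\lambda_k>\lambda_{k+1}$ and $L=\mathrm{span}(u_1,\ldots,u_k)$, then *every* other $k$-dimensional $V\perp\ker\Sigma$ gives a design, with $a=\lambda_k$ and $0<b\le\lambda_{k+1}$. If $L=\mathrm{span}(u_i)$ and $V=\mathrm{span}(u_j)$ with $\lambda_i>\lambda_j>0$, then $a=\lambda_i$ and $b=\lambda_j$.

Note that $\Sigma^{1/2}L=L$. Take the singular value decomposition of $P_L$ restricted to $\Sigma^{1/2}V$, and let $c_1,\ldots,c_d$ be the singular values below one. These are the canonical correlations, other than those equal to one, between the two sets of features. We have $d\ge1$ because $L\ne V$.

Put $s_l=(1-c_l^2)^{1/2}$. The decomposition gives an orthonormal system of vectors $\phi_l\in L$ and $\psi_l\in\Sigma^{1/2}(I-P_L)V$ such that

$$P_L-P_{\Sigma^{1/2}V}=\sum_{l=1}^d\{\phi_l\otimes\phi_l-(c_l\phi_l+s_l\psi_l)\otimes(c_l\phi_l+s_l\psi_l)\}. \tag{3}$$

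We call $D$ *two-level* if $\Sigma\phi_l=a\phi_l$ and $\Sigma\psi_l=b\psi_l$ for all $l$. For a fixed design, define

$$S=\mathrm{diag}(s_1,\ldots,s_d),\qquad \delta=\frac{a-b}{2\sqrt{ab}},\qquad \Psi(D)=E\,\Phi(\delta\|Sz\|),\quad z\sim N(0,I_d).$$

Now let $D$ be random and measurable with respect to a $\sigma$-field $\mathfrak D$. This $\sigma$-field records the choice of the distribution of $X$ and of the competitor. Let $\nu$ be a fixed or random conditional distribution. Let $g$ map into a separable Hilbert space, with coordinates $g_r$ in an orthonormal basis.

**Assumption 1.** *For $f,h\in\mathcal H$ we have $\mathrm{Cov}[f(X),h(X)|\mathfrak D]=\langle f,\Sigma h\rangle$, and*

$$Y|(X,\nu)\sim\nu,\qquad \nu\perp\!\!\!\perp(X,\mathfrak D),\qquad Y\perp\!\!\!\perp\mathfrak D\,|\,(X,\nu).$$

*The functions $m_r=\int g_r(y)\,\nu(dy,\cdot)$ are random elements of $\mathcal H$. Both $\sum_r\|m_r\|^2$ and $v=\sum_r\mathrm{Var}[g_r(Y)|\nu,\mathfrak D]$ are almost surely positive and finite.*

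For real $g$ and $\mathfrak D=\sigma(\Sigma)$, this is the setting of (2). Let $R^2(V)$ be the fraction of $v$ explained by least squares regression of $g(Y)$ on $\{f(X):f\in V\}$, given $(\nu,\mathfrak D)$. For real $g$ and one-dimensional $V$, it is a squared correlation.

**Proposition 1.** *Under assumption 1, put $M=\Sigma^{1/2}(P_L-P_{\Sigma^{1/2}V})\Sigma^{1/2}$ and $\Theta=\sum_r m_r\otimes m_r$. Then $\Theta$ is independent of $\mathfrak D$, and*

$$v\{R^2(L)-R^2(V)\}=\mathrm{tr}(M\Theta).$$

*Proof.* The operator $\Theta$ is a function of $\nu$, which gives the independence. Assumption 1 also gives $E[g_r(Y)|X,\nu,\mathfrak D]=m_r(X)$ and $X\perp\!\!\!\perp\nu\,|\,\mathfrak D$. Given $(\nu,\mathfrak D)$, the variable $f(X)$ therefore has variance $\|\Sigma^{1/2}f\|^2$ and covariance $\langle\Sigma^{1/2}m_r,\Sigma^{1/2}f\rangle$ with $g_r(Y)$. The variance of $g_r(Y)$ explained by $V$ is thus $\|P_{\Sigma^{1/2}V}\Sigma^{1/2}m_r\|^2$, and likewise for $L$. Summing over $r$ gives the identity. □

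## 3. Predictive advantage of KPCA for finite-dimensional kernels

We first compare $M$ with a simpler matrix. We then apply the comparison to real-valued and to Hilbert-valued responses.

### 3.1. A spectral comparison

The lemmas of this subsection hold whatever the dimension of $\mathcal H$.

**Lemma 1.** *For every design, $M$ has rank $2d$. There are positive definite $d\times d$ matrices $T$ and $B$ with $T^2\succeq S^2$ and $B\preceq bI$, and an isometry $\iota$ from $\mathbb R^{2d}$ onto the range of $M$, such that*

$$M\succeq\iota N\iota^*,\qquad N=\begin{pmatrix}F&G\\G^{\mathsf T}&0\end{pmatrix},\qquad F=T(aI-B)T,\quad G=\sqrt a\,TB^{1/2}.$$

*For a two-level design we may take $T=S$, $B=bI$ and $M=\iota N\iota^*$.*

The difficulty is that $\phi_l$ and $\psi_l$ need not be eigenvectors of $\Sigma$. It becomes tractable after inverting $M$ on its range.

*Proof.* Let $A=(\langle\phi_l,\Sigma\phi_r\rangle)$ and $B=(\langle\psi_l,\Sigma\psi_r\rangle)$. Definition 1 gives $A\succeq aI$, $0\prec B\preceq bI$ and $\langle\phi_l,\Sigma\psi_r\rangle=0$. Put $C=\mathrm{diag}(c_l)$, $K=CS^{-1}$ and $\Gamma=\mathrm{diag}(A,B)$. By (3), the nonzero eigenvalues of $M$ are those of $\Gamma^{1/2}J\Gamma^{1/2}$, where

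$$J=\begin{pmatrix}S^2&-CS\\-CS&-S^2\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}I&-K\\-K&-I\end{pmatrix}.$$

With $Z=A^{-1/2}KB^{-1/2}$, we have

$$(\Gamma^{1/2}J\Gamma^{1/2})^{-1}=\begin{pmatrix}A^{-1}&-Z\\-Z^{\mathsf T}&-B^{-1}\end{pmatrix}\preceq\begin{pmatrix}a^{-1}I&-Z\\-Z^{\mathsf T}&-B^{-1}\end{pmatrix}=:H_0.$$

Both matrices are positive definite on one $d$-dimensional subspace and negative definite on another. Each therefore has $d$ positive and $d$ negative eigenvalues. Ordered eigenvalues are monotone in $\preceq$, and $x\mapsto1/x$ decreases on each half-line. Hence the nonzero eigenvalues of $M$ can be matched with the eigenvalues of $H_0^{-1}$ so that each is at least its partner.

It remains to show that $H_0^{-1}$ and $N$ have the same eigenvalues. Define $T=(I+aKA^{-1}K)^{-1/2}$. Then $T^{-2}\preceq I+K^2=S^{-2}$, so $T^2\succeq S^2$. Up to nonzero factors that do not depend on $t$,

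$$\begin{aligned}\det(I+tH_0^{-1})&\propto\det\{(a^{-1}+t)(tI-B^{-1})-Z^{\mathsf T}Z\}\\&\propto\det\{T^{-2}+t(aI-B)-t^2aB\}\\&\propto\det(I+tF-t^2GG^{\mathsf T})=\det(I+tN).\end{aligned}$$

The second line comes from multiplying by $-aB^{1/2}$ on the left and by $B^{1/2}$ on the right. The first and last polynomials equal one at $t=0$, so they coincide.

Let $\iota$ send an orthonormal eigenbasis of $N$ to the matched eigenvectors of $M$. Then $M\succeq\iota N\iota^*$. In the two-level case $A=aI$ and $B=bI$, and every inequality above is an equality. □

**Lemma 2.** *Let $\mu_1,\ldots,\mu_{2d}$ be the nonzero eigenvalues of $M$, and let the $z_l$ be independent standard normal variables. Then $P(\sum_l\mu_lz_l^2>0)\ge\Psi(D)$, with equality for two-level designs.*

*Proof.* By lemma 1, the probability is at least $P(x^{\mathsf T}Fx+2x^{\mathsf T}Gy>0)$ for independent $x,y\sim N(0,I_d)$. Given $x$, this quadratic form is normal. Its mean is at least $(a-b)\|Tx\|^2$, and its standard deviation is at most $2\sqrt{ab}\,\|Tx\|$. The conditional probability is therefore at least $\Phi(\delta\|Tx\|)\ge\Phi(\delta\|Sx\|)$. All these steps are equalities in the two-level case. □

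**Lemma 3.** *Let $H\neq0$ be a random positive semidefinite $2\times2$ matrix whose law is invariant under conjugation by rotations. For $t>1$, we have $P(tH_{11}>H_{22})\ge p(t)$, with equality if $H$ has rank one.*

*Proof.* We may condition on the eigenvalues $h_1\ge h_2\ge0$ and take the angle $\theta$ of the first eigenvector to be uniform. Then

$$tH_{11}-H_{22}=(h_1-h_2)(t\cos^2\theta-\sin^2\theta)+h_2(t-1).$$

This is positive when $\tan^2\theta<t$, an event of probability $p(t)$. If $h_2=0$, it is positive only then. □

### 3.2. Real-valued response case

**Definition 2.** *A random design is unitarily invariant if $UD:=(U\Sigma U^{-1},UL,UV)$ has the same law as $D$ for every unitary $U$.*

For the comparison in (2), this follows from the unitary invariance of $\Sigma$. More generally, suppose that the random distribution of the feature vector is unitarily invariant, that $L$ is its leading principal subspace, and that $V$ is computed by a rule that commutes with unitary maps. Then $D$ is unitarily invariant. The rule may use higher moments, an independent unlabelled sample or auxiliary randomness. Some condition of this kind is necessary, since for a fixed $\nu$ a competitor could otherwise contain the regression function.

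**Theorem 1.** *Suppose that $\mathcal H$ is finite-dimensional, assumption 1 holds, $D$ is unitarily invariant and $g$ is real-valued. Then*

$$P\{R^2(L)>R^2(V)\}\ge E\,\Psi(D), \tag{4}$$

*with equality if $D$ is almost surely two-level. Moreover, every design satisfies*

$$\Psi(D)\ge\frac12+\frac1\pi\arctan\Big\{\delta\Big(\sum_ls_l^2\Big)^{1/2}\Big\}>\frac12, \tag{5}$$

$$\Psi(D)\ge1-\frac12\prod_l(1+\delta^2s_l^2)^{-1/2}. \tag{6}$$

*Proof.* By proposition 1, we may fix the regression function $m\ne0$ and study $P(\langle m,Mm\rangle>0)$. Let $U$ be Haar distributed on the unitary group and independent of $D$. Replacing $D$ by $UD$ preserves its law, leaves $a$, $b$ and the $s_l$ unchanged, and replaces $M$ by $UMU^{-1}$. The vector $U^{-1}m$ has a uniform direction, as does a standard normal vector $z$ in $\mathcal H$. Given $D$, the probability is thus $P(\langle z,Mz\rangle>0\,|\,D)$. Lemma 2 now gives (4) and its equality case.

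Put $s^2=\sum_ls_l^2$. The function $x\mapsto\Phi(\delta s\sqrt x)$ is concave on $[0,\infty)$. Jensen's inequality with weights $s_l^2/s^2$ gives

$$\Psi(D)\ge E\,\Phi(\delta s|z_1|)=P(z_2/|z_1|\le\delta s).$$

The ratio is standard Cauchy, which proves (5). Finally, (6) follows by integrating the bound $1-\Phi(x)\le\frac12e^{-x^2/2}$, valid for $x\ge0$. □

**Remark 1.** The design with $L=\mathrm{span}(u_i)$ and $V=\mathrm{span}(u_j)$ is two-level, with $d=s_1=1$. Ties have probability zero, so by (1) the equality case of theorem 1 is exactly (2).

**Remark 2.** Two-level designs exist for all $a>b>0$ and $s_1,\ldots,s_d\in(0,1]$, and a Haar rotation makes them invariant. Thus $\Psi$ cannot be replaced by a larger function of these quantities. For $d=1$, the bound is attained for every spectrum with $\lambda_k>\lambda_{k+1}>0$, by taking $\Sigma^{1/2}V=\mathrm{span}(u_1,\ldots,u_{k-1},c_1u_k+s_1u_{k+1})$.

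When $\lambda_k>\lambda_{k+1}$, the first $k$ components therefore win more often than they lose against each invariant competitor. For example, let $\lambda_k/\lambda_{k+1}=4$. Formula (2) gives about $0.70$ for $u_k$ against $u_{k+1}$. Against any competitor with ten squared canonical correlations of at most $1/2$, inequality (6) gives more than $0.85$.

### 3.3. Hilbert-valued response case

Here $g(Y)$ may be a vector, a curve or a kernel embedding of $Y$. The operator $\Theta$ can have any rank, so the reduction to a single normal vector is no longer available.

**Theorem 2.** *Suppose that $\mathcal H$ is finite-dimensional, assumption 1 holds and $D$ is unitarily invariant. Then*

$$P\{R^2(L)>R^2(V)\}\ge E\max\Big\{\frac12+\frac1\pi\arctan\big(\delta\min_ls_l\big),\ 1-\prod_l(1+\delta^2s_l^2)^{-1/2}\Big\}>\frac12.$$

*In particular, $u_i$ outpredicts $u_j$ with probability at least $E\,p(\lambda_i/\lambda_j)$.*

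*Proof.* As before, we fix $D$ and $\Theta$ and bound $P\{\mathrm{tr}(UMU^{-1}\Theta)>0\}$ for a Haar distributed $U$.

Put $s_*=\min_ls_l$ and $\kappa=\delta s_*$. We have $T\succeq s_*I$ and $GG^{\mathsf T}\preceq abT^2$. Since the square root is operator monotone,

$$F\succeq(a-b)T^2\succeq(a-b)s_*T\succeq2\kappa(GG^{\mathsf T})^{1/2}.$$

Replace $F$ in $N$ by the last matrix. By the singular value decomposition of $G$, the result is orthogonally similar to

$$\bigoplus_{l=1}^d\gamma_l\begin{pmatrix}2\kappa&1\\1&0\end{pmatrix},\qquad\gamma_l>0.$$

The displayed $2\times2$ matrix has eigenvalues $\tau^{1/2}$ and $-\tau^{-1/2}$, where $\tau^{1/2}-\tau^{-1/2}=2\kappa$. Hence there is an orthonormal system $(w_l,w_l')_{l\le d}$ with

$$M\succeq\tau^{-1/2}\sum_l\gamma_l(\tau\,w_l\otimes w_l-w_l'\otimes w_l').$$

Let $H^{(l)}$ be the matrix of the form $\langle\cdot,\Theta\,\cdot\rangle$ on the pair $(Uw_l,Uw'_l)$, and put $H=\sum_l\gamma_lH^{(l)}$. Then $\mathrm{tr}(UMU^{-1}\Theta)\ge\tau^{-1/2}(\tau H_{11}-H_{22})$, and $H\neq0$ almost surely. Rotating all the pairs through a common angle is a unitary map, so the law of $H$ is rotation invariant. Lemma 3 and (1) give the lower bound $p(\tau)=1/2+\pi^{-1}\arctan\kappa$.

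For the second bound, take $t=(a-b)/(2ab)$. Then

$$I+tF-t^2GG^{\mathsf T}\succeq I+\{t(a-b)-t^2ab\}T^2\succeq I+\delta^2S^2.$$

The left side is a Schur complement of $I+tN$. So $I+tN$ is positive definite, with determinant at least $\prod_l(1+\delta^2s_l^2)$.

Scale $\Theta$ to have trace one, which makes it a convex combination of operators $w\otimes w$ with $\|w\|=1$. Let $\chi$ be an independent chi variable with $\dim\mathcal H$ degrees of freedom. Each $\chi U^{-1}w$ is standard normal. Markov's inequality, Jensen's inequality and lemma 1 give

$$P\{\mathrm{tr}(UMU^{-1}\Theta)\le0\}\le Ee^{-t\chi^2\mathrm{tr}(UMU^{-1}\Theta)/2}\le Ee^{-tz^{\mathsf T}Nz/2}=\det(I+tN)^{-1/2},$$

where $z\sim N(0,I_{2d})$. Both bounds hold for each $D$, so we may take their maximum before averaging. □

## 4. Predictive advantage of KPCA for infinite-dimensional kernels

Let $\mathcal H$ be infinite-dimensional, and fix $\lambda_1>\lambda_2>\cdots>0$ tending to zero. We consider $\Sigma=\sum_i\lambda_iu_i\otimes u_i$ for a random orthonormal sequence $(u_i)$. Write

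$$R_i^2=R^2(\mathrm{span}(u_i))=\lambda_i\langle u_i,\Theta u_i\rangle/v.$$

### 4.1. Failure of the exact formula

It is known that unitary invariance is unavailable here. The next theorem shows that no other assumption on the orientation can restore (2) in full.

**Theorem 3.** *Let $(u_i)$ be any random orthonormal sequence. Call $m\in\mathcal H$ admissible if, almost surely, $\langle m,u_l\rangle\ne0$ for all $l$. For infinitely many $i$, there is an admissible $m$ with*

$$P\{\lambda_i\langle m,u_i\rangle^2\ge\lambda_{i+1}\langle m,u_{i+1}\rangle^2\}<p(\lambda_i/\lambda_{i+1}).$$

Thus (2) fails for $Y=m(X)$ and $g$ the identity, although none of the covariances vanishes.

*Proof.* Fix $i$, and denote the two sides by $q(m)$ and $p_0$. Suppose that $q(m)\ge p_0$ for every admissible $m$. We claim that

$$E\langle f,u_i\rangle^2=E\langle f,u_{i+1}\rangle^2\quad\text{for every unit vector }f. \tag{7}$$

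Extend $f=f_1$ to an orthonormal basis $(f_l)$. Take independent standard normal variables $\xi_l$, independent of $u=(u_l)$, and put

$$m^{(n)}=\sum_{l\le n}\xi_lf_l+\sum_{l>n}2^{-l}\xi_lf_l.$$

By Fubini's theorem, $m^{(n)}$ is almost surely admissible. Its inner products with $u_i$ and $u_{i+1}$ converge in $L^2$ to $x=\sum_l\xi_l\langle f_l,u_i\rangle$ and $y=\sum_l\xi_l\langle f_l,u_{i+1}\rangle$. Given $u$, these are independent standard normal variables.

Let $\mathcal E=\{\lambda_ix^2\ge\lambda_{i+1}y^2\}$. Equality has probability zero, so the corresponding indicators for $m^{(n)}$ converge to $1_{\mathcal E}$ in $L^2$. In particular, $Eq(m^{(n)})\to P(\mathcal E)=p_0$. Since $0\le q(m^{(n)})-p_0\le1$, it follows that $q(m^{(n)})\to p_0$ in $L^2$. Therefore

$$E[1_{\mathcal E}(\xi_1^2-1)]=\lim_nE[q(m^{(n)})(\xi_1^2-1)]=0. \tag{8}$$

Put $c=\langle f,u_i\rangle$ and $c'=\langle f,u_{i+1}\rangle$. Normal conditioning gives

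$$E(\xi_1^2-1\,|\,x,y,u)=c^2(x^2-1)+c'^2(y^2-1)+2cc'xy.$$

By symmetry, $E[1_{\mathcal E}xy]=0$. Since $\mathcal E$ depends only on the polar angle of $(x,y)$, we also have $E[1_{\mathcal E}(x^2+y^2-2)]=0$. Finally, $\gamma=E[1_{\mathcal E}(x^2-1)]$ is positive, because $P(\mathcal E|x)$ strictly increases with $x^2$. As $(x,y)$ is independent of $u$, (8) reads $\gamma E(c^2-c'^2)=0$. This proves (7).

If (7) held for all $i\ge i_0$, Bessel's inequality would force $E\langle f,u_{i_0}\rangle^2=0$ for every $f$. This contradicts $\|u_{i_0}\|=1$. □

### 4.2. A substitute for Haar measure

A Haar rotation of the first $n$ coordinates does not suffice, since it controls neither later components nor regression functions outside those coordinates. We instead use infinitely many overlapping rotations, which carry part of every vector towards the leading components.

Identify $\mathcal H$ with $\ell^2$ through an orthonormal basis $(e_i)$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/20$. Let $\omega$ be uniform on $[0,1]$. Call an index $i\ge12$ a *cut* if

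$$\lfloor\omega-\eta\log\lambda_i\rfloor<\lfloor\omega-\eta\log\lambda_{i+1}\rfloor.$$

There are infinitely many cuts $\beta_1<\beta_2<\cdots$. Put $\beta_0=0$, call $(\beta_{r-1},\beta_r]$ the $r$th *block*, and let $r(i)$ be the number of the block containing $i$. Telescoping, together with $E\lfloor\omega+x\rfloor=x$, shows that for $i<j$ and $t=\lambda_i/\lambda_j$,

$$r(j)-r(i)\le1+\eta\log t,\qquad P\{r(i)\ne r(j)\}\le\eta\log t. \tag{9}$$

Put $\alpha_r=\lfloor\beta_{r-1}/2\rfloor$ and $I_r=(\alpha_r,\beta_r]$. Given $\omega$, let $O_1,O_2,\ldots$ be independent, with $O_r$ Haar distributed on the coordinates in $I_r$ and fixing all other coordinates. Since $\alpha_r\to\infty$, the products $O_1\cdots O_n$ are eventually constant on each finitely supported vector. They therefore converge strongly to an isometry $Q$.

**Lemma 4.** *$Q$ is almost surely unitary.*

*Proof.* Fix $\omega$ and $i$. Let $y_n=O_n^{-1}\cdots O_1^{-1}e_i$, and let $\tau_n$ be the squared norm of its coordinates beyond $\alpha_{n+1}$. The remaining part of $y_n$ is fixed by every $O_r$ with $r>n$, so $Q$ maps it to within $\sqrt{\tau_n}$ of $e_i$. Once $\beta_n\ge i$,

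$$E\tau_n=\frac{\beta_n-\alpha_{n+1}}{\beta_n-\alpha_n}\,E\tau_{n-1}\le\Big(1-\frac{\alpha_{n+1}-\alpha_n}{3\alpha_{n+1}}\Big)E\tau_{n-1}.$$

The series $\sum_n(\alpha_{n+1}-\alpha_n)/\alpha_{n+1}$ diverges because $\alpha_n\uparrow\infty$. Hence $E\tau_n\to0$, and the closed range of $Q$ almost surely contains every $e_i$. □

One more factor prevents ties. Let $\zeta$ be independent of everything above, with independent $N(0,2^{-l})$ coordinates, and put $O_*=I-2\zeta\otimes\zeta/\|\zeta\|^2$. For $m\ne0$, we have $O_*m=m-c\zeta$ with $c\ne0$ almost surely. If coordinates $l$ and $l+1$ of this vector both vanish, then, outside a null event, $m_l\neq0$ and $m_l\zeta_{l+1}=m_{l+1}\zeta_l$. This has probability zero, so $O_*m$ almost surely has infinite support.

**Definition 3.** *The $\varepsilon$-orientation is the random unitary operator $U=(QO_*)^{-1}$, with eigenvectors $u_i=Ue_i$ assigned to $\Sigma$.*

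The construction uses only $\varepsilon$ and the spectrum. The bounds in the next lemma do not depend on $m$.

**Lemma 5.** *Conditionally on $\omega$, the following hold.*

*(a) The law of $(u_i)$ is invariant under rotations of the vectors within any one block.*

*(b) For each $m\ne0$, we can write $\langle m,u_i\rangle=\rho_{r(i)}z_i$ on an extended probability space, with all $\rho_r>0$ and the $z_i$ independent standard normal. For $r<r'$, we have $\rho_{r'}^2/\rho_r^2\le\Lambda_{r,r'}$, where $E\Lambda_{r,r'}\le3^{r'-r}$ and $\Lambda_{r,r'}$ is independent of the $z_j$ in block $r'$.*

*Proof.* A rotation of the coordinates in block $r$ commutes with $O_1,\ldots,O_{r-1}$ and can be absorbed into $O_r$. This proves (a).

For (b), condition also on $O_*$, and put $w_r=O_rO_{r+1}\cdots O_*m$. The coefficients $\langle m,u_i\rangle$ are the coordinates of $w_1$. The vectors $w_1,\ldots,w_r$ agree on block $r$. Given $(O_l)_{l>r}$, the restriction $w_r|_{I_r}$ is uniform on the sphere of radius $\|w_{r+1}|_{I_r}\|$.

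We first check that these radii are positive. Since $O_*m$ has infinite support, $w_r$ has a nonzero coordinate beyond $\alpha_r$. Hence $w_l|_{I_l}\ne0$ for some $l\ge r$. Almost surely, a nonzero $w_l|_{I_l}$ has no zero coordinate. Consecutive intervals overlap, so descending from $l$ gives $w_r|_{I_r}\ne0$.

The direction of $w_r|_{I_r}$ is therefore uniform and independent of $(O_l)_{l>r}$. It follows that these directions are mutually independent. Multiplying them by independent chi variables, we obtain

$$w_r|_{I_r}=\rho_r\xi_r,\qquad\rho_r>0,$$

where the $\xi_r$ are independent standard normal vectors indexed by $I_r$. Let $z_i$ be the $i$th coordinate of $\xi_{r(i)}$.

Let $\xi'_{l+1}$ be the restriction of $\xi_{l+1}$ to $I_l\cap I_{l+1}$. Then

$$\rho_l\|\xi_l\|=\|w_{l+1}|_{I_l}\|\ge\rho_{l+1}\|\xi'_{l+1}\|.$$

We may therefore take

$$\Lambda_{r,r'}=\|\xi_r\|^2\cdot\prod_{r<l<r'}\frac{\|\xi_l\|^2}{\|\xi'_l\|^2}\cdot\frac1{\|\xi'_{r'}\|^2}.$$

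The factors are independent, and none involves a $z_j$ in block $r'$. Put $n_l=|I_l|\le\beta_l$ and $o_l=|I_l\cap I_{l+1}|\ge\beta_l/2$. The factors have means $n_r$, $(n_l-2)/(o_{l-1}-2)$ and $1/(o_{r'-1}-2)$. Since $\beta_l\ge12$,

$$E\Lambda_{r,r'}\le\prod_{l=r}^{r'-1}\frac{\beta_l}{\beta_l/2-2}\le3^{r'-r}.$$

The joint law of the $\xi_r$ does not depend on $O_*$, so the conditioning on $O_*$ can be removed. □

### 4.3. Arbitrary conditional distributions

We take $U$ to be $\mathfrak D$-measurable.

**Theorem 4.** *Let $\Sigma$ have the $\varepsilon$-orientation, and put $p_{ij}=p(\lambda_i/\lambda_j)$. For every $\nu$ and $g$ satisfying assumption 1, and for all $i<j$,*

$$P(R_i^2>R_j^2)\ge\frac12+(1-\varepsilon)\Big(p_{ij}-\frac12\Big)>\frac12.$$

*If $g$ is real-valued, then $|P(R_i^2>R_j^2)-p_{ij}|\le\varepsilon(p_{ij}-1/2)$.*

*Proof.* By independence, we may fix $\Theta\ne0$. Put $t=\lambda_i/\lambda_j$ and condition on $\omega$. By lemma 5(b), every $\langle u_l,\Theta u_l\rangle$ is almost surely positive.

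If $r(i)=r(j)$, lemmas 5(a) and 3 show that the conditional probability of $R_i^2>R_j^2$ is at least $p(t)$. Equality holds for real $g$.

Suppose that $r(i)<r(j)$. For any $m\ne0$, lemma 5(b), Markov's inequality and (9) give

$$\begin{aligned}P\{\langle m,u_j\rangle^2\ge t\langle m,u_i\rangle^2\,|\,\omega\}&\le P\{\Lambda_{r(i),r(j)}\ge\sqrt t\,|\,\omega\}+P\{z_j^2\ge\sqrt t\,z_i^2\}\\&\le3^{1+\eta\log t}\,t^{-1/2}+t^{-1/4}\le4t^{-1/4}.\end{aligned}$$

Apply this to an independent normal vector $m\sim N(0,\Theta)$. Given $U$, the standardised versions of $\langle m,u_i\rangle$ and $\langle m,u_j\rangle$ are exchangeable. The second is thus at least as large in absolute value with probability at least $1/2$. Consequently,

$$P(R_i^2\le R_j^2\,|\,\omega)\le8t^{-1/4}.$$

Now average over $\omega$ using (9). With $x=\log t$, the probability of $R_i^2>R_j^2$ falls short of $p(t)$ by at most

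$$\eta x\min(1,8e^{-x/4})\le\eta\min(x,9).$$

For real $g$, it exceeds $p(t)$ by at most $\eta x\{1-p(t)\}\le\eta xe^{-x/2}$, which obeys the same bound.

The function $x\mapsto p(e^x)-1/2$ has derivative $\{2\pi\cosh(x/2)\}^{-1}$, so it is increasing and concave on $[0,\infty)$. It vanishes at $0$ and exceeds $9/20$ at $9$. Hence $\min(x,9)\le20\{p(t)-1/2\}$. Both claims follow because $20\eta=\varepsilon$. □

A single random operator thus favours the higher-ranking member of every pair, for every conditional distribution, however close the two eigenvalues are. By theorem 3, no construction achieves $\varepsilon=0$. For a random spectrum, the construction can be carried out conditionally, and theorem 4 then holds with $E\,p(\lambda_i/\lambda_j)$ in place of $p_{ij}$.

The same orientations carry theorem 1 to infinite dimensions, uniformly in the relation between $X$ and $Y$.

**Theorem 5.** *Suppose that $\sum_i\lambda_i^\sigma<\infty$ for some $\sigma<1$. Let $D_0=(\Sigma_0,L_0,V_0)$ be a fixed design with $\Sigma_0=\sum_i\lambda_ie_i\otimes e_i$, and let $D=UD_0$, where $U$ is the $\varepsilon$-orientation. Then*

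$$\liminf_{\varepsilon\to0}\ \inf_{\nu,g}P\{R^2(L)>R^2(V)\}\ge\Psi(D_0),$$

*where the infimum is over all $\nu$ and real $g$ satisfying assumption 1.*

*Proof.* Put $\Delta(w)=\|P_{L_0}w\|^2-\|P_{\Sigma_0^{1/2}V_0}w\|^2$. For a fixed regression function $m\ne0$, the event of interest is $\Delta(W)>0$, where $W=\Sigma_0^{1/2}U^{-1}m/\rho_1$.

Let $W_0=\sum_i\lambda_i^{1/2}z_ie_i$, which has law $N(0,\Sigma_0)$. The vectors $W$ and $W_0$ agree on the first block. Lemma 5(b), (9) and the inequality $(y-1)^2\le1+y^2$ for $y\ge0$ give

$$E\|W-W_0\|^2\le\sum_i\lambda_i\min\Big(1,\eta\log\frac{\lambda_1}{\lambda_i}\Big)\Big\{1+3\Big(\frac{\lambda_1}{\lambda_i}\Big)^{\eta\log3}\Big\}.$$

The right side does not depend on $m$, and it tends to zero with $\varepsilon$ by dominated convergence. So $W$ converges in law to $W_0$, however $m$ varies with $\varepsilon$. The set $\{\Delta>0\}$ is open, so the lower limit in the theorem is at least $P\{\Delta(W_0)>0\}$.

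By (3), $\Delta(W_0)$ is the quadratic form with matrix $J$ in a $N(0,\Gamma)$ vector, in the notation of the proof of lemma 1. It therefore has the law of $\sum_l\mu_lz_l^2$, and lemma 2 applies. □

## 5. Conclusion

The arctangent formula for two components is an equality case of a sharp inequality for subspaces. Under unitary invariance, the leading kernel principal components tend to outpredict every other unsupervised reduction of the same dimension, for scalar and Hilbert-valued responses alike. For a fixed infinite spectrum the exact formula cannot hold universally, but the tendency can, with any prescribed fraction less than one of its strength.

The results have three limits. First, they concern population quantities averaged over regression problems, so they give no guarantee for a particular data set. Second, theorem 2 is sharp when $d=1$, but we have not determined whether the stronger bound (4) holds for all Hilbert-valued responses.

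Third, theorems 4 and 5 concern the orientations of definition 3. Like unitary invariance, they presuppose that the rotated operators are covariance operators of some distribution of $X$. This holds for any summable spectrum when $X$ is Hilbert-valued and $\mathcal H$ consists of its continuous linear functionals, as one sees by taking $X|U\sim N(0,\Sigma)$. We do not claim it for a prescribed kernel such as the Gaussian kernel. Theorem 3 needs no such presupposition.
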